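# Efficient Estimation of Functional Index Weights with Infinitely Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Baek, Cao and Ma (2020) combine several functional covariates into one index curve. They estimate the weights efficiently when the response depends on this curve through one integral with a smooth coefficient function. We let the response depend on the whole curve. Its conditional probabilities may be bounded mixtures of products of ridge functions with Hölder continuous derivatives, so infinitely many integrals may enter. We construct a root-$n$ consistent and semiparametrically efficient estimator of the weights, assuming identifiability, bounded Fisher information, nonsingular efficient information and a moment of order above two. The coefficient functions need only be square integrable, and no eigenvalue condition or smoothness of the covariate distribution is used. The single index submodel has its own, possibly smaller, variance bound. The two bounds agree for Gaussian curves. Our construction attains the smaller one if the link has a Lipschitz derivative and the curves satisfy further density and moment conditions, even when no least favorable coefficient function exists. An example shows that, without further conditions, the larger bound cannot be improved.

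*Key words and phrases:* Balancing weights, Dimension folding, Functional data analysis, Ridge function, Semiparametric efficiency.

## 1. Introduction

Air pollution studies record several pollutants over a year and relate them to an outcome such as the cardiovascular death rate. For data of this kind, Jiang et al. (2020) summarize the curves $\mathbf X=(X_1,\dots,X_J)^{\rm T}$ by the index curve $W(t)=\boldsymbol\beta^{\rm T}\mathbf X(t)$, with $\beta_J=1$. They assume that the conditional density of the response is

$$f(Y\mid \mathbf X)=f(Y,U),\qquad U=\int_0^1W(t)\alpha(t)\,dt,\tag{1.1}$$

where $f$ and $\alpha$ are unknown. Their main result, Theorem 2, gives a root-$n$ efficient estimator of $\boldsymbol\beta$. It relies on a uniform spline approximation of $\alpha$, on kernel regression of the covariates on $U$, and on a solution of an integral equation of the first kind, their (2.7).

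The weights remain meaningful when one integral does not capture the effect of $W$. Winter and summer exposure may interact, or each city may have its own $\alpha$. We therefore study the model

$$f(Y\mid\mathbf X)=f(Y,W),\tag{1.2}$$

whose second argument is the entire curve. Its efficient score contains $E(\mathbf X\mid W)$. This is a regression on a curve, and under our conditions no rate is available for estimating it. The usual plug-in argument therefore does not apply.

Model (1.2) is a functional form of dimension folding (Li et al., 2010) in which the time direction is not reduced. Efficient index estimators for Euclidean covariates are given by Ma and Zhu (2013) and, for Gaussian designs with independent errors, by Xu et al. (2026). For a functional index inside an unknown link, Chen et al. (2011) and Balasubramanian et al. (2022) obtain convergence rates. Tang et al. (2021) obtain root-$n$ inference when the functional slope lies outside the link. Mostafaiy (2026) allows several shared coefficient functions in a linear model and treats linear functionals under a range condition.

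Our method is closest to that of Hirshberg and Wager (2021), which builds on minimax affine estimation (Donoho, 1994; Juditsky and Nemirovski, 2009). They show that weights which control the worst-case bias over a Donsker class estimate a linear functional of a regression efficiently, with no rate for the Riesz representer. Gu et al. (2026) extend balancing to nonconvex classes. We carry this idea to a parameter inside an unknown conditional distribution, where the score must also be learned.

The results are as follows.

(i) When the conditional probabilities belong to an algebra of ridge mixtures, $\boldsymbol\beta$ can be estimated efficiently in (1.2) (Theorem 1). Apart from identifiability and nonsingular information, the only requirement on the law of the curves is a moment of order above two.

(ii) In (1.1), the efficient limit law of Jiang et al. is attained for square integrable $\alpha$, whether or not their equation (2.7) has a solution (Theorem 2). This needs a Lipschitz derivative of the link and the density and moment condition (C6) below.

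(iii) Under the conditions of Theorem 1 alone, its variance cannot be lowered throughout (1.1), even if the link and the law of the curves are known (Theorem 3).

Our estimator differs from that of Jiang et al. The comparison is with the requirements in their main text, and we do not claim that the conditions in their supplement imply (C6).

## 2. Methodology

### 2.1 Model and Identifiability

Let $H=L^2[0,1]$, $J\ge2$, $\boldsymbol\beta=(\theta^{\rm T},1)^{\rm T}$ and $W=\boldsymbol\beta_0^{\rm T}\mathbf X$. We observe $n$ independent copies of $(Y,\mathbf X)\in\mathbb R\times H^J$, with law $P$. Conditional densities are taken with respect to a $\sigma$-finite measure $\mu$.

Fix nested partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathbb R$ that generate the Borel sets, where $\mathcal A_l$ has at most $l$ cells. Let $\mathcal A$ be the countable algebra of finite unions of cells. A *link* is a map $F:\mathcal A\times H\to[0,1]$ such that each $F(\cdot,w)$ is a finitely additive probability. The true link is $F_0(A,w)=\int_Af(y,w)\,d\mu(y)$.

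Let $\mathcal M_k$ consist of the differentiable functions $m:\mathbb R\to[-1,1]$ with $|m'|\le k$ and $|m'(u)-m'(v)|\le k|u-v|^{1/k}$ for $|u-v|\le1$. Let $\mathcal B_k$ consist of the functions

$$w\mapsto\int\prod_{l=1}^km_l(\langle w,a_l\rangle)\,d\pi(m_1,a_1,\dots,m_k,a_k),$$

where $m_l\in\mathcal M_k$, $\|a_l\|\le k$, and $\pi$ is a signed measure of total variation at most $k$. We use two increasing sequences of classes as *working models*.

- $\mathcal F_k^W$ contains the links with $F(A,\cdot)\in\mathcal B_k$ for all $A\in\mathcal A$.
- $\mathcal F_k^U\subset\mathcal F_k^W$ contains the links $F(A,w)=m_A(\langle w,a\rangle)$ with $\|a\|\le k$, $|m_A'|\le k$ and $m_A'$ Lipschitz with constant $k$.

The union of the $\mathcal F_k^W$ includes (1.1) for every $\alpha\in H$, provided the functions $m_{0A}(u)=\int_Af(y,u)\,d\mu(y)$ lie in a common $\mathcal M_k$. It includes mixtures of such models with a common $k$, in which each subject draws its own coefficient function and link independently of $\mathbf X$. It also includes models with any finite number of indices whose link probabilities have uniformly bounded Fourier moments $\int(1+|\omega|)^s|\widehat F_A|(d\omega)$ for some $s>1$, in the spirit of Barron (1993).

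For either working model, put $\mathcal E_k=\{\theta:|\theta|\le k\}\times\mathcal F_k$. For $\eta=(\theta,F)$, write

$$q_\eta(A,\mathbf x)=F(A,\boldsymbol\beta^{\rm T}\mathbf x),\qquad \dot q_\eta=\partial q_\eta/\partial\theta .$$

Let $q_0$ and $\dot q_0$ be the true values. We call $\eta\in\bigcup_k\mathcal E_k$ a *representation* if $q_\eta(A,\mathbf X)=q_0(A,\mathbf X)$ almost surely for all $A$. For model (1.2) we assume the following.

**(C1)** $E\|\mathbf X\|^r<\infty$ for some $r>2$.

**(C2)** $F_0\in\mathcal F_k^W$ for some unknown $k$. For all $w,v\in H$, the family $f(\cdot,w+\epsilon v)$ is differentiable in quadratic mean at $\epsilon=0$ with score $\langle G(y,w),v\rangle$, and $\sup_w\int\|G(y,w)\|^2f(y,w)\,d\mu(y)<\infty$.

**(C3)** Every representation in the working model $\mathcal F^W$ has $\theta=\theta_0$ and $\dot q_\eta(A,\mathbf X)=\dot q_0(A,\mathbf X)$ almost surely for all $A$.

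For efficiency within model (1.1) we use the following conditions instead.

**(C4)** Model (1.1) holds with $\alpha\in H$. The family $f(\cdot,u)$ is differentiable in quadratic mean, with score $g(y,u)$ and bounded Fisher information $i(u)$. The derivatives $m_{0A}'$ are Lipschitz uniformly in $A$.

**(C5)** Every representation in the working model $\mathcal F^U$ has $\theta=\theta_0$ and, for some $c\ne0$, $\langle X_j,a\rangle=c\langle X_j,\alpha\rangle$ almost surely for all $j$.

**(C6)** $E\|\mathbf X\|^r<\infty$ for some $r>4$. There are an open set $\mathcal U$ with $P(U\in\mathcal U)=1$ and positive continuous functions $c_1,C_1$ on $\mathcal U$, with $EC_1(U)<\infty$, such that $U$ has a density $f_U\ge c_1$ on $\mathcal U$ and

$$\operatorname{var}(\xi\mid U)\ge c_1(U)E\xi^2,\qquad E(\xi^4\mid U)\le C_1(U)(E\xi^2)^2 .$$

Here $\xi$ ranges over the residuals from the linear regression of $\langle\mathbf X,v\rangle$ on $(1,U)$, for $v\in H^J$.

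Condition (C6) holds for Gaussian curves with nondegenerate $U$, because $\xi$ is then independent of $U$. It persists if the Gaussian law is multiplied by any measurable density bounded above and away from zero. Indeed, the conditional laws then change by a bounded factor, and one can take $C_1(u)=C(1+u^4)$. Thus (C6) imposes no smoothness on $E(\mathbf X\mid U)$.

**Proposition 1.** *Assume (C1) and (C2). Suppose that $\mathbf X$ has convex support and an injective covariance operator, and that $Y$ is not independent of $\mathbf X$. Then (C3) holds. Under (C4), so does (C5).*

### 2.2 Efficient Scores and the Estimator

The score for $\theta$ is $S_\theta=(\langle X_j,G(Y,W)\rangle)_{j<J}$. The scores for the law of $\mathbf X$ are orthogonal to all the scores below and can be ignored. In (1.2), the nuisance tangent space is $\Lambda_W=\{h(Y,W)\in L^2(P):E(h\mid W)=0\}$; paths that generate it are given in Section S4. The efficient score and information are therefore

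$$S_W=\big(\langle X_j-E(X_j\mid W),G(Y,W)\rangle\big)_{j<J},\qquad\mathcal I_W=ES_W^{\otimes2},$$

where $v^{\otimes2}=vv^{\rm T}$.

In (1.1) we have $G=g\alpha$ and $S_\theta=gV$, where $V=(\langle X_j,\alpha\rangle)_{j<J}$. The nuisance tangent space $\Lambda_U$ is the closed span of the functions $h(Y,U)$ with $E(h\mid U)=0$ and the functions $g\langle W,a\rangle$, $a\in H$. Let $S_U$ be the residual of $S_\theta$ after projection on $\Lambda_U$, and let $\mathcal I_U=ES_U^{\otimes2}$. Projecting first on the functions of $(Y,U)$ gives

$$c^{\rm T}\mathcal I_Uc=\inf_{a\in H}E\big[i(U)\operatorname{var}\{c^{\rm T}V-\langle W,a\rangle\mid U\}\big].\tag{2.1}$$

With the true score, equation (2.7) of Jiang et al. is the normal equation for (2.1). We do not require the infimum to be attained.

Choose a working model. Discard at most three observations so that $4$ divides $n$, and split the sample into halves of size $N=n/2$. Split the first half again into two equal parts, with empirical measures $\mathbb P'$ and $\mathbb P''$. Label the second half $i=1,\dots,N$, with empirical measure $\mathbb P_N$. Define the loss

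$$\ell_\eta(y,\mathbf x)=\sum_{l\ge1}2^{-l}\sum_{A\in\mathcal A_l}\{1_A(y)-q_\eta(A,\mathbf x)\}^2\in[0,2].$$

**Step 1:** For $k\le n$, let $\widetilde\eta_k$ minimize $\mathbb P'\ell_\eta$ over $\mathcal E_k$. Let $\widehat k$ be the smallest $k$ with $\mathbb P''\ell_{\widetilde\eta_k}\le\min_{j\le n}\mathbb P''\ell_{\widetilde\eta_j}+n^{-1/3}$, and put $\widetilde\eta=\widetilde\eta_{\widehat k}$.

**Step 2:** Form the confidence set

$$\mathcal C=\{\eta\in\mathcal E_{2\widehat k+1}:\mathbb P''\ell_\eta\le\mathbb P''\ell_{\widetilde\eta}+n^{-2/3}\}.$$

**Step 3:** Let $K=\lceil\log\log n\rceil$. Call an array $\psi=(\psi_1,\dots,\psi_N)$ of functions $\mathbb R\to\mathbb R^{J-1}$ *admissible* if each $\psi_i$ is constant on the cells of $\mathcal A_K$ and $N^{-1}\sum_i\|\psi_i\|_\infty^4\le\log n$. Set

$$b(\psi,\eta)=\frac1N\sum_i\sum_{A\in\mathcal A_K}\psi_i(A)q_\eta(A,\mathbf X_i),\qquad
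\Sigma(\psi)=\frac1N\sum_i\sum_{A\in\mathcal A_K}\psi_i(A)^{\otimes2}q_{\widetilde\eta}(A,\mathbf X_i).$$

For each $\vartheta\in n^{-1/2}\mathbb Z^{J-1}$ with $|\vartheta|\le\widehat k+1$, define the worst relative bias

$$\rho_\vartheta(\psi)=\sup_{\eta=(\theta,F)\in\mathcal C}\frac{|\vartheta+b(\psi,\eta)-\theta|}{n^{-1/2}+|\theta-\vartheta|}.$$

Let $\psi^\vartheta$ minimize

$$\{1+2\rho_\vartheta(\psi)\}\{\operatorname{tr}\Sigma(\psi)\}^{1/2}\tag{2.2}$$

over admissible arrays with $\rho_\vartheta(\psi)\le1/4$, and let $\Omega_\vartheta$ be the minimum. Discard $\vartheta$ if there is no such array.

**Step 4:** Put $T_\vartheta=N^{-1}\sum_i\psi_i^\vartheta(Y_i)$. Let $\widehat\vartheta$ minimize $\Omega_\vartheta+\sqrt n|T_\vartheta|$. Return $\widehat\vartheta+T_{\widehat\vartheta}$ and $\Sigma(\psi^{\widehat\vartheta})$, or zeros if every $\vartheta$ was discarded. Exchange the two halves and average the results.

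We write $(\widehat\theta_W,\widehat\Sigma_W)$ or $(\widehat\theta_U,\widehat\Sigma_U)$ for the output, according to the working model. The minimizers exist by compactness and are chosen measurably.

Step 2 is a split-sample risk comparison, as in Wasserman et al. (2020) and Takatsu and Kuchibhotla (2025). The grid is Le Cam's discretization device, and the exchange of halves follows Schick (1986). The factor $1+2\rho$ in (2.2) makes a relative bias cost more than the standard deviation it can save. This drives the bias to zero without knowledge of a rate.

### 2.3 Asymptotic Results

**Theorem 1.** *Assume model (1.2), Conditions (C1)–(C3), and that $\mathcal I_W$ is nonsingular. Then*

$$\sqrt n(\widehat\theta_W-\theta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I_W^{-1}S_W(Y_i,\mathbf X_i)+o_p(1).$$

*Hence $\sqrt n(\widehat\theta_W-\theta_0)\to N(0,\mathcal I_W^{-1})$ in distribution, and $\widehat\theta_W$ is regular and semiparametrically efficient in this model. Moreover, $\widehat\Sigma_W\to\mathcal I_W^{-1}$ in probability.*

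Within (1.1), Theorem 1 gives root-$n$ confidence regions when the link has only a Hölder continuous first derivative, of any unknown exponent. The next theorem attains the bound specific to (1.1).

**Theorem 2.** *Assume Conditions (C4)–(C6), and that $\mathcal I_U$ is nonsingular. Then*

$$\sqrt n(\widehat\theta_U-\theta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I_U^{-1}S_U(Y_i,\mathbf X_i)+o_p(1).$$

*Hence $\widehat\theta_U$ is regular and semiparametrically efficient in model (1.1). Moreover, $\widehat\Sigma_U\to\mathcal I_U^{-1}$ in probability.*

## 3. Relation between the Two Information Bounds

### 3.1 Gaussian curves

In model (1.1), $\mathcal I_W=E\{i(U)\operatorname{var}(V\mid W)\}$. By (2.1),

$$c^{\rm T}(\mathcal I_U-\mathcal I_W)c=\inf_{a\in H}E\big[i(U)\operatorname{var}\{E(c^{\rm T}V\mid W)-\langle W,a\rangle\mid U\}\big]\ge0 .$$

Since $i$ is bounded, this identity gives the following.

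**Corollary 1.** *Suppose that (1.1) and the conditions of Theorem 1 hold. If $E(V\mid W)$ is an $L^2$ limit of continuous affine functions of $W$, in particular if $\mathbf X$ is Gaussian, then $\mathcal I_U=\mathcal I_W$ and $\widehat\theta_W$ is efficient in (1.1).*

The integral equation can fail even for smooth Gaussian curves. Let $e_0,e_1,\dots$ be the trigonometric basis, and let $\xi_k,\zeta_k$ be independent standard normal variables. Take $J=2$, $\theta_0=0$, $\alpha=e_0$, $Y\mid\mathbf X\sim N(U,1)$ and

$$X_2=\sum_{k\ge0}2^{-k}\xi_ke_k,\qquad X_1=\Big(\sum_{k\ge1}2^{-k}\xi_k\Big)e_0+\sum_{k\ge0}2^{-k}\zeta_ke_k .$$

Theorems 1 and 2 both apply, with information $1$. The normal equation for (2.1) forces $\langle a,e_k\rangle=1$ for all $k\ge1$, so it has no integrable solution.

### 3.2 General curves

One might hope to replace $\mathcal I_W$ by $\mathcal I_U$ in Theorem 1 whenever (1.1) holds. The next result rules this out. It is an instance of the unattainability of information bounds studied by Ritov and Bickel (1990).

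**Theorem 3.** *Let $J=2$, $\theta_0=0$ and $\kappa>0$, and let $f(\cdot,u)$ be the $N(u,1)$ density. There are a law of $\mathbf X$, with infinitely differentiable paths and all moments finite, and a set $\mathcal S$ of infinitely differentiable coefficient functions, with the following properties.*

*(a) For every $\alpha\in\mathcal S$, Conditions (C1)–(C3) hold, $\mathcal I_W=\kappa$ and $\mathcal I_U\ge\kappa+1/2$.*

*(b) Let $\check\theta_n$ be any estimator, which may use $f$ and the law of $\mathbf X$. Suppose that, for each $\alpha\in\mathcal S$ and $z\in\mathbb R$, the law of $\sqrt n(\check\theta_n-\theta)$ under $\theta=z/\sqrt n$ has a limit $L_\alpha$ that does not depend on $z$. Then, for every $z>0$, some $\alpha\in\mathcal S$ satisfies*

$$L_\alpha\{(-z,z)\}\le P\{|N(0,\mathcal I_W^{-1})|<z\}.$$

Thus no regular estimator has a centered normal limit with variance below $\mathcal I_W^{-1}$ throughout $\mathcal S$, although $\mathcal I_U/\mathcal I_W$ can be arbitrarily large. The estimator $\widehat\theta_W$ attains $\mathcal I_W^{-1}$ at every point of $\mathcal S$.

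## 4. Discussion

The weights of a functional index can be estimated efficiently without reducing the index curve to finitely many features, and without a rate for any regression of the covariates on the index. Restricting the model to one feature can lower the variance bound, but realizing that gain requires further conditions on the curves.

Our limit theorems hold at each fixed distribution, with $J$ fixed and the curves fully observed. Steps 1–3 involve global optimization over infinite-dimensional classes. We make no claim about computational cost or finite-sample accuracy, and a tractable implementation remains open. We also do not know whether the Lipschitz condition in (C4) can be weakened under (C6).

## Supplementary Materials

We write $\mathbb G_n$ for the empirical process, $\|\cdot\|_s$ for the $L^s(P)$ norm, and $C$ for constants that do not depend on $n$. Two facts about $\mathcal E_k$ are used throughout.

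**(F1)** $\mathcal E_k$ is parametrized by a compact metric space on which $q_\eta(A,\mathbf x)$ and $\dot q_\eta(A,\mathbf x)$ are continuous for each $(A,\mathbf x)$. To see this, use locally uniform convergence of $(m,m')$, weak convergence of $a$, and weak-* convergence of $\pi$. Then take the product over $A\in\mathcal A$. Being a link is a closed condition.

**(F2)** For $F\in\mathcal F_k$, the gradient $\nabla F(A,\cdot)$ is bounded and Hölder continuous with exponent $1/(2k)$. The constants depend only on $k$.

### S1. Proof of Proposition 1

For a representation $\eta$, the differentiable function $\phi=q_\eta(A,\cdot)-q_0(A,\cdot)$ vanishes on the support of $\mathbf X$. By convexity, $\langle\nabla\phi(\mathbf x),\mathbf x'-\mathbf x\rangle=0$ for all $\mathbf x,\mathbf x'$ in the support. Injectivity of the covariance gives $\nabla\phi(\mathbf x)=0$, that is,

$$\beta_j\nabla F(A,\boldsymbol\beta^{\rm T}\mathbf x)=\beta_{0j}\nabla F_0(A,\boldsymbol\beta_0^{\rm T}\mathbf x),\qquad j\le J.$$

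Taking $j=J$ shows that the two gradients agree. They are nonzero for some $(A,\mathbf x)$, since otherwise every $q_0(A,\cdot)$ would be constant on the support and $Y$ would be independent of $\mathbf X$. Hence $\theta=\theta_0$ and $\dot q_\eta=\dot q_0$ on the support. In the single index case, the common nonzero gradient is proportional to both $a$ and $\alpha$, which gives (C5). ∎

### S2. A Donsker property

**Lemma 1.** *If $\gamma=\gamma(\mathbf X)$ satisfies $E\gamma^2(1+\|\mathbf X\|^s)<\infty$ for some $s>2$, then $\{\gamma q_\eta(A,\cdot):\eta\in\mathcal E_k,A\in\mathcal A\}$ is Donsker. Under (C1), $\{\ell_\eta:\eta\in\mathcal E_k\}$ is Donsker.*

*Proof.* We use the following standard facts (van der Vaart and Wellner, 1996, Section 2.10 and Theorem 1.5.6).

- For classes with bounded means, the Donsker property is preserved by finite unions, by symmetric convex hulls, and by limits that are both pointwise and in $L^2$.
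- It is preserved by a map $\phi(g_1,\dots,g_l)$ of such classes if the image is square integrable and $|\phi(g(x))-\phi(g'(x))|\le C|g(x)-g'(x)|$ for all tuples $g,g'$ of members and all $x$.
- A class is Donsker if, for every $\epsilon>0$, it is contained in the sum of a Donsker class and a class $\mathcal H$ with $\sup_nE\|\mathbb G_n\|_{\mathcal H}\le\epsilon$.

We may assume $s\le3$. Let $\mathcal R$ contain the functions $m(\langle\cdot,v\rangle)$ with $\|v\|\le1$, $m(0)=0$ and $m$ 1-Lipschitz. Theorem 1.1 of Boedihardjo (2024) states that, for any probability $Q$ on a Euclidean space, the empirical process of a sample from $Q$ satisfies

$$E\|\mathbb G_n\|_{\mathcal R}\le C_s\Big(\int\|x\|^sdQ\Big)^{1/s},$$

with $C_s$ independent of the dimension.

By the central limit theorem and Fatou's lemma on finite subsets of $\mathcal R$, the same bound holds for the $Q$-Brownian bridge. Since $|Q\phi|\le\int\|x\|dQ$ on $\mathcal R$, it holds with $C_s+1$ for the isonormal Gaussian process on $L^2(Q)$.

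Now take $Q$ proportional to $\sum_i\gamma_i^2\delta_{\mathbf X_i}$, which lives on a finite-dimensional space. Its isonormal process is $\phi\mapsto(\sum\gamma_i^2)^{-1/2}\sum Z_i\gamma_i\phi(\mathbf X_i)$, with independent standard normal $Z_i$. Gaussian symmetrization and Hölder's inequality give

$$E\|\mathbb G_n\|_{\gamma\mathcal R}\le C(E\gamma^2)^{1/2-1/s}(E\gamma^2\|\mathbf X\|^s)^{1/s}.\tag{S.1}$$

Fix $B<\infty$. The class $\{\gamma\langle\mathbf X,v\rangle:\|v\|\le B\}$ is Donsker by the central limit theorem in Hilbert space. For fixed $m\in\mathcal M_k$, the map $(\gamma,z)\mapsto\gamma m(z/\gamma)$, set to zero when $\gamma=0$, shows that $\{\gamma m(\langle\mathbf X,v\rangle):\|v\|\le B\}$ is Donsker.

Given $\epsilon$ and $T$, the Arzelà–Ascoli theorem provides finitely many $m_j\in\mathcal M_k$ with the following property. Each $m\in\mathcal M_k$ satisfies, for some $j$, $|m(0)-m_j(0)|\le\epsilon$ and $|m'-m_j'|\le\epsilon$ on $[-T,T]$. Then $m-m_j$ is the sum of three terms: a constant of size at most $\epsilon$, an $\epsilon$-Lipschitz function vanishing at zero, and a $2k$-Lipschitz function vanishing on $[-T,T]$.

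Apply (S.1) to the second term. Apply it to the third with $\gamma1\{B\|\mathbf X\|>T\}$ in place of $\gamma$. The bounds tend to zero as $\epsilon\to0$ and $T\to\infty$. Hence $\{\gamma m(\langle\mathbf X,v\rangle):m\in\mathcal M_k,\|v\|\le B\}$ is Donsker.

The map $(\gamma,z_1,\dots,z_k)\mapsto\gamma\prod_l(z_l/\gamma)$ extends this to products. Mixtures are dominated pointwise limits of finite mixtures. Since $\langle\boldsymbol\beta^{\rm T}\mathbf x,a\rangle=\langle\mathbf x,(\beta_ja)_j\rangle$, the first claim follows.

Finally, the partial sums defining $\ell_\eta$ are Lipschitz functions of bounded Donsker classes. By symmetrization and contraction, the classes $\{(1_A-q_\eta(A,\cdot))^2\}$ have $E\|\mathbb G_n\|\le C$ uniformly in $A$ and $n$. The terms with $l>L$ therefore contribute at most $C\sum_{l>L}l2^{-l}$, which tends to zero. ∎

### S3. The confidence set

Sections S3 and S4 apply to either working model. They assume (C1), (C2), that a representation exists in that model, and that every such representation has $\theta=\theta_0$ and $\dot q_\eta=\dot q_0$ almost surely.

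These assumptions also hold under (C4)–(C6). Indeed, (C5) gives $m_A(cu)=m_{0A}(u)$ on the open set $\mathcal U$, so

$$c\,m_A'(cu)=m_{0A}'(u),\qquad u\in\mathcal U.\tag{S.2}$$

Let $k_0$ be the smallest $k$ for which $\mathcal E_k$ contains a representation. Fix one, $\eta_0=(\theta_0,\bar F)\in\mathcal E_{k_0}$, and put $\mathcal E=\mathcal E_{2k_0+1}$. Define

$$d^2(\eta)=\sum_l2^{-l}\sum_{A\in\mathcal A_l}\|q_\eta(A,\cdot)-q_0(A,\cdot)\|_2^2 .$$

Then $P(\ell_\eta-\ell_{\eta_0})=d^2(\eta)$ and $P(\ell_\eta-\ell_{\eta_0})^2\le8d^2(\eta)$. For $\eta=(\theta,F)$ and $u\in[0,1]$, write $\eta^u=(\theta_0+u(\theta-\theta_0),F)$. By (F2),

$$d(\eta^u)\le d(\eta)+C|\theta-\theta_0|,\qquad\eta\in\mathcal E.\tag{S.3}$$

**Lemma 2.**

*(a) $P(\widehat k=k_0)\to1$ and $\sup_{\mathcal C}d^2=o_p(n^{-1/2})$.*

*(b) If $\eta_n\in\mathcal E$ is nonrandom and $d(\eta_n)=O(n^{-1/2})$, then $P(\eta_n\in\mathcal C)\to1$.*

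*(c) $\sup_{\mathcal C}|\theta-\theta_0|=o_p(1)$. For every $A\in\mathcal A$ and $\gamma(\mathbf X)\in L^2$,*

$$\sup_{\eta\in\mathcal C,\,0\le u\le1}|\mathbb P_N\gamma\dot q_{\eta^u}(A,\cdot)-P\gamma\dot q_0(A,\cdot)|=o_p(1).$$

*Proof.* (a) Conditionally on the first part of the sample, Hoeffding's inequality gives $\max_{k\le n}|(\mathbb P''-P)\ell_{\widetilde\eta_k}|=o_p(n^{-1/3})$. For $k<k_0$, compactness gives $\min_{\mathcal E_k}d>0$. By Lemma 1,

$$d^2(\widetilde\eta_{k_0})\le|(\mathbb P'-P)(\ell_{\widetilde\eta_{k_0}}-\ell_{\eta_0})|=O_p(n^{-1/2}).$$

Hence $P(\widehat k=k_0)\to1$. Asymptotic equicontinuity improves the last bound to $o_p(n^{-1/2})$. For $\eta\in\mathcal C$,

$$d^2(\eta)\le d^2(\widetilde\eta)+n^{-2/3}+|(\mathbb P''-P)(\ell_\eta-\ell_{\widetilde\eta})|.$$

This is uniformly $O_p(n^{-1/2})$, and then uniformly $o_p(n^{-1/2})$ by equicontinuity.

(b) Chebyshev's inequality, applied conditionally on the first part, gives

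$$\mathbb P''(\ell_{\widetilde\eta_{k_0}}-\ell_{\eta_0})\ge d^2(\widetilde\eta_{k_0})-O_p(n^{-1/2})d(\widetilde\eta_{k_0})\ge-O_p(n^{-1}).$$

It also gives $\mathbb P''(\ell_{\eta_n}-\ell_{\eta_0})=O_p(n^{-1})$. The slack $n^{-2/3}$ dominates both terms.

(c) The maps $d$, $\theta$ and $P\gamma\dot q_\eta(A,\cdot)$ are continuous on the compact space $\mathcal E$. Where $d=0$, the last two take their true values. The uniform law of large numbers holds for $\gamma\dot q_\eta(A,\cdot)$, which is continuous in $\eta$ and has the integrable envelope $C|\gamma|\|\mathbf X\|$. Now use (a) and (S.3). ∎

### S4. A general expansion

Let $\Lambda$, $S$ and $\mathcal I$ be the nuisance tangent space, efficient score and information of the working model. Call a finite sum

$$\chi(Y,\mathbf X)=\sum_A\gamma_A(\mathbf X)\{1_A(Y)-q_0(A,\mathbf X)\},\qquad A\in\mathcal A,\tag{S.4}$$

*balanced* if $E\gamma_A^4+E\gamma_A^2\|\mathbf X\|^s<\infty$ for some $s>2$, and

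$$\Big|\sum_AP\gamma_A(q_\eta-q_0)(A,\cdot)\Big|\le Cd^2(\eta)\tag{S.5}$$

for all $\eta=(\theta_0,F)\in\mathcal E$ with $d(\eta)$ small enough. Balanced functions form a linear space.

**Proposition S1.** *Suppose that $\mathcal I$ is nonsingular and that each coordinate of $S$ is an $L^2$ limit of balanced functions. Then the estimator is asymptotically linear with influence function $\varphi=\mathcal I^{-1}S$, and its variance estimator converges in probability to $\mathcal I^{-1}$.*

*Proof.* It suffices to treat one of the two halves. For arrays $\psi$ and $h$, define

$$\langle\psi,h\rangle_N=N^{-1}\sum_i\int\psi_i(y)h_i(y)^{\rm T}f(y,W_i)\,d\mu(y),\qquad\|\psi\|_N^2=\operatorname{tr}\langle\psi,\psi\rangle_N .$$

We identify $h\in L^2(P)$ with the array $h(\cdot,\mathbf X_i)$. For fixed functions, these inner products converge to those of $L^2(P)$. By the Cauchy–Schwarz and conditional Markov inequalities, uniformly over admissible arrays,

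$$\|\Sigma(\psi)-\langle\psi,\psi\rangle_N\|=O_p\{(K2^K\log n)^{1/2}d(\widetilde\eta)\}=o_p(1).\tag{S.6}$$

Put $\sigma^2=\operatorname{tr}\mathcal I^{-1}$. In Parts 1 and 2, $\vartheta$ is a nonrandom sequence of grid points with $\vartheta-\theta_0=O(n^{-1/2})$.

*Part 1: an upper bound for the criterion.* We have $E\varphi S_\theta^{\rm T}=\mathrm{Id}$. Approximate $\varphi$ by a vector of balanced functions and multiply by a matrix close to the identity. This gives a balanced vector $\chi$, arbitrarily close to $\varphi$, with

$$\sum_AP\gamma_A\dot q_0(A,\cdot)^{\rm T}=E\chi S_\theta^{\rm T}=\mathrm{Id}.$$

The array $\psi_i=\chi(\cdot,\mathbf X_i)+\theta_0-\vartheta$ is admissible with probability tending to one. It satisfies

$$\begin{aligned}\vartheta+b(\psi,\eta)-\theta={}&\sum_A\mathbb P_N\gamma_A(q_{\eta^0}-q_0)(A,\cdot)\\&+\Big\{\int_0^1\sum_A\mathbb P_N\gamma_A\dot q_{\eta^u}(A,\cdot)^{\rm T}du-\mathrm{Id}\Big\}(\theta-\theta_0).\end{aligned}$$

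The following bounds are uniform over $\mathcal C$. The second term is $o_p(|\theta-\theta_0|)$ by Lemma 2(c). In the first term, $\|\gamma_A(q_{\eta^0}-q_0)(A,\cdot)\|_2\to0$ in probability. Lemma 1 therefore allows us to replace $\mathbb P_N$ by $P$, with error $o_p(n^{-1/2})$. By (S.5), (S.3) and Lemma 2, what remains is $o_p(n^{-1/2})+o_p(|\theta-\theta_0|)$.

Thus $\rho_\vartheta(\psi)=o_p(1)$. Also $\operatorname{tr}\Sigma(\psi)\to E|\chi|^2$ by (S.6). Since $\chi$ is arbitrarily close to $\varphi$, the point $\vartheta$ is retained with probability tending to one, and

$$\Omega_\vartheta\le\sigma+o_p(1).\tag{S.7}$$

*Part 2: the minimizer approaches $\varphi$.* Consider the following paths $\eta_\epsilon$ through $\eta_0$.

1. Replace $\theta_0$ by $\theta_0+\epsilon v$. The score is $h=v^{\rm T}S_\theta$.
2. Replace $\bar F(A,w)$ by
$$\bar F(A,w)+\epsilon\nu(w)\{\bar F(A\cap B,w)-\bar F(A,w)\bar F(B,w)\},$$
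where $B\in\mathcal A$ and $\nu(w)=\cos(\langle w,e\rangle+\omega)$. Here $e\in H$ is arbitrary for $\mathcal F^W$, and is a multiple of the direction $\bar a$ of $\bar F$ for $\mathcal F^U$. The score is $h=\nu(W)\{1_B(Y)-q_0(B,\mathbf X)\}$.
3. For $\mathcal F^U$ only, replace $\bar a$ by $\bar a+\epsilon e$. By (S.2), the score is $h=c^{-1}g\langle W,e\rangle$.

Each path lies in $\mathcal E$ for small $\epsilon$. In particular, path 2 is a link for $|\epsilon|\le1/2$ and involves products of at most $2k_0+1$ ridge functions. Trigonometric functions are total in $L^2$ of any Borel probability on a separable Hilbert space. The scores of paths 2 and 3 therefore span a dense subspace of $\Lambda$. Applied to $F_0$, path 2 has density $f(1+\epsilon h)$, which also justifies the tangent spaces in Section 2.2.

By (F2), with $\delta=1/(2k_0)\le1/2$, every path has $d(\eta_\epsilon)=O(\epsilon)$ and

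$$\sup_A|q_{\eta_\epsilon}(A,\mathbf X)-q_0(A,\mathbf X)-\epsilon E\{1_A(Y)h\mid\mathbf X\}|\le C\epsilon^{1+\delta}(1+\|\mathbf X\|)^{3/2}.$$

Write $\psi=\psi^\vartheta$ and $\rho=\rho_\vartheta(\psi)$. Take $\epsilon=M/\sqrt n$ with $M$ fixed. Admissibility and Hölder's inequality give

$$\epsilon^{-1}\{b(\psi,\eta_\epsilon)-b(\psi,\eta_0)\}=\langle\psi,h\rangle_N+O_p\{K\epsilon^\delta(\log n)^{1/4}\}.$$

By Lemma 2(b), both $\eta_0$ and $\eta_\epsilon$ lie in $\mathcal C$ with probability tending to one. Set $v=0$ for paths 2 and 3. The definition of $\rho$ then yields

$$|\langle\psi,h\rangle_N-v|\le\rho|v|+C/M+o_p(1),$$

where $C$ does not depend on $M$.

Here $M$ is arbitrary, and $\|\psi\|_N=O_p(1)$ by (S.6) and (S.7). It follows that $\langle\psi,h\rangle_N=o_p(1)$ for every $h\in\Lambda$. Using a finite net of unit vectors $v$, it also follows that $D=\langle\psi,S_\theta\rangle_N$ satisfies $\|D-\mathrm{Id}\|_{\rm op}\le\rho+o_p(1)$.

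The coordinates of $S_\theta-S$ lie in $\Lambda$, so $\langle\psi,\varphi\rangle_N=D\mathcal I^{-1}+o_p(1)$. Hence

$$0\le\|\psi-D\varphi\|_N^2=\|\psi\|_N^2-\operatorname{tr}(D\mathcal I^{-1}D^{\rm T})+o_p(1).\tag{S.8}$$

This gives $\|\psi\|_N\ge(1-\rho)\sigma-o_p(1)$. Since $\rho\le1/4$,

$$\Omega_\vartheta\ge(1+2\rho)(1-\rho)\sigma-o_p(1)\ge(1+\rho/2)\sigma-o_p(1).$$

Comparison with (S.7) shows that $\rho\to0$, $D\to\mathrm{Id}$ and $\|\psi\|_N\to\sigma$ in probability. By (S.8), $\|\psi-\varphi\|_N\to0$.

Now condition on the first half and on all covariates. The array $\psi$ is then fixed, and $T_\vartheta$ has mean $b(\psi,\eta_0)=\theta_0-\vartheta+o_p(n^{-1/2})$. Chebyshev's inequality and (S.6) give

$$\vartheta+T_\vartheta=\theta_0+\mathbb P_N\varphi+o_p(n^{-1/2}),\qquad\Sigma(\psi^\vartheta)=\mathcal I^{-1}+o_p(1).\tag{S.9}$$

*Part 3: localization.* At a grid point nearest to $\theta_0$, the quantity $\Omega_\vartheta+\sqrt n|T_\vartheta|$ is $O_p(1)$. The same is therefore true at $\widehat\vartheta$.

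Fix $M$ and condition as above. Work on the event that $\eta_0\in\mathcal C$ and $\|\psi\|_N^2\le\operatorname{tr}\Sigma(\psi)+1$ for all admissible $\psi$. Consider a retained point with $\Omega_\vartheta\le M$ and $z=\sqrt n|\vartheta-\theta_0|\ge4M+1$. The constraint $\rho_\vartheta\le1/4$ gives

$$\sqrt n|b(\psi^\vartheta,\eta_0)|\ge(3z-1)/4 .$$

So $\sqrt n|T_\vartheta|\le M$ forces $\sqrt n|T_\vartheta-b(\psi^\vartheta,\eta_0)|\ge z/2$.

The summands $\sqrt nN^{-1}\psi_i^\vartheta(Y_i)$ are independent. They are bounded by $1$ for large $n$, by admissibility, and their total variance is at most $2(M^2+1)$. Bernstein's inequality bounds the probability of this deviation by $C_Me^{-z/C_M}$. The sum of these bounds over grid points with $z\ge z_0$ tends to zero as $z_0\to\infty$, uniformly in $n$.

Hence $\widehat\vartheta-\theta_0=O_p(n^{-1/2})$. A ball of radius $z_0/\sqrt n$ contains a bounded number of grid points, so (S.9) holds at $\widehat\vartheta$. Averaging the two halves completes the proof. ∎

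Asymptotic linearity with the efficient influence function implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23). For Theorems 1 and 2, it remains only to approximate the efficient score by balanced functions.

### S5. Proof of Theorem 1

A function (S.4) is balanced if its coefficients are bounded and satisfy $E(\gamma_A\mid W)=0$. Indeed, $q_\eta-q_0$ is a function of $W$ when $\theta=\theta_0$, so the left side of (S.5) is zero.

Let $(e_l)$ be an orthonormal basis of $H$. The $j$th coordinate of $S_W$ is $\sum_l\zeta_lg_l$, where

$$\zeta_l=\langle X_j-E(X_j\mid W),e_l\rangle,\qquad g_l=\langle G(Y,W),e_l\rangle .$$

The series converges in $L^2$ by (C1), (C2) and dominated convergence. It therefore suffices to approximate a single term.

Since $E(g_l^2\mid\mathbf X)$ is bounded, we may replace $\zeta_l$ by a truncation of it, recentered given $W$. Call this bounded variable $\zeta$. The functions $c(W)1_A(Y)$, with $c$ bounded and $A\in\mathcal A$, span a dense subspace of $L^2(Y,W)$. Since $E(g_l\mid W)=0$, centering them given $W$ shows that $g_l$ is an $L^2$ limit of sums $\sum_Ac_A(W)\{1_A(Y)-q_0(A,\mathbf X)\}$ with bounded $c_A$.

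Multiplying by $\zeta$ gives functions of the form (S.4) with $\gamma_A=\zeta c_A(W)$. These are balanced, so Proposition S1 applies. ∎

### S6. Proof of Theorem 2

Let $\mathcal K$ be the $L^2$ closure of the residuals in (C6). Let $\mathcal L\subset\mathcal K$ be the closure of the residuals of $\langle W,a\rangle$, $a\in H$. The inequalities in (C6) extend to $\mathcal K$, and they imply $\|\xi\|_4\le C\|\xi\|_2$ there. Since $\mathcal I_U$ is nonsingular, $g$ is not almost surely zero.

*The efficient score.* By (C6), the map $\xi\mapsto g\{\xi-E(\xi\mid U)\}$ is bounded above and below on $\mathcal K$. Its range is orthogonal to all functions of $(Y,U)$. So $\Lambda_U$ is the orthogonal sum of $\{h(Y,U):E(h\mid U)=0\}$ and the image of $\mathcal L$. Consequently, each coordinate of $S_U$ has the form

$$s=g\{\xi_*-E(\xi_*\mid U)\},\qquad\xi_*\in\mathcal K,$$

and $E(sg\Delta)=0$ for all $\Delta\in\mathcal L$.

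*Prescribing conditional covariances.* Define $\langle\Gamma(u)\xi,\xi'\rangle_{\mathcal K}=\operatorname{cov}(\xi,\xi'\mid U=u)$ on a countable dense rational subspace of $\mathcal K$. For almost every $u\in\mathcal U$, this extends to an operator with $c_1(u)\le\Gamma(u)\le C_1(u)^{1/2}$. The operators and their inverses depend measurably on $u$.

For a simple function $z=\sum_j1_{E_j}\xi_j$ with compact support in $\mathcal U$, put

$$\mathsf Tz=\sum_j1_{E_j}(U)\{\xi_j-E(\xi_j\mid U)\}.$$

For $p=2,4$, Condition (C6) gives $E|\mathsf Tz|^p\le CE\|z(U)\|_{\mathcal K}^p$, where $C$ depends only on the support. Thus $\mathsf T$ extends to bounded measurable $\mathcal K$-valued functions with compact support. For such a function $b$, let $\gamma[b]=\mathsf T(\Gamma^{-1}b)$. Then $\gamma[b]\in L^4$, and for all $\Delta\in\mathcal K$,

$$E(\gamma[b]\mid U)=0,\quad E(\gamma[b]\Delta\mid U)=\langle b(U),\Delta\rangle_{\mathcal K},\quad E\gamma[b]^2\le CE\|b(U)\|_{\mathcal K}^2 .\tag{S.10}$$

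*The approximation.* Fix $\epsilon>0$. Restrict $U$ to a large compact subset of $\mathcal U$, on which $\operatorname{var}(\xi_*\mid U)$ is bounded. Approximate $g$ there as in Section S5, with $U$ in place of $W$. This gives a function (S.4) within $\epsilon$ of $s$, with coefficients

$$c_A(U)\{\xi_*-E(\xi_*\mid U)\}=\gamma[c_A\Gamma\xi_*].$$

Choose a relatively compact open neighborhood of this set in $\mathcal U$. The measure $du/f_U(u)$ is finite there, so compactly supported $C^1$ functions are dense in the corresponding $L^2$ space. Approximate $f_Uc_A\Gamma\xi_*$ in that space by $B_A\in C_c^1(\mathcal U;\mathcal K)$. By (S.10), we obtain a function $\chi$ within $2\epsilon$ of $s$, with coefficients $\gamma_A=\gamma[B_A/f_U]$.

For $\Delta\in\mathcal L$,

$$E(\chi g\Delta)=\sum_A\int m_{0A}'(u)\langle B_A(u),\Delta\rangle_{\mathcal K}\,du.\tag{S.11}$$

Because $E(sg\Delta)=0$, this functional is represented by some $e\in\mathcal L$ with $\|e\|_2\le C\epsilon$. Fix, independently of $\epsilon$, a set $A_0\in\mathcal A$ and $\nu\in C_c^1(\mathcal U)$ with $\int m_{0A_0}'\nu=1$. They exist because $g\ne0$.

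Replace $B_{A_0}$ by $B_{A_0}-\nu e$, adding a term for $A_0$ if there is none. This changes $\chi$ by $O(\epsilon)$ and makes (S.11) vanish on $\mathcal L$. The moment requirements for balance hold with exponent $r/2>2$, by the Cauchy–Schwarz inequality. It remains to prove (S.5).

*The bias.* Let $\eta\in\mathcal E$ have $\theta=\theta_0$ and link $m_A(\langle w,a\rangle)$. Regress $\langle W,a\rangle$ on $(1,U)$, with intercept $c_0$ and slope $c$.

Every sequence with $d(\eta)\to0$ has a subsequence that converges to a representation. Along it, (C5) and dominated convergence show that $c_0\to0$, that $c$ has a nonzero limit, and that the residual tends to zero in $L^2$. For small $d(\eta)$, we may therefore write

$$\langle W,a\rangle=c_0+c(U+\Delta),\qquad\Delta\in\mathcal L,$$

where $\|\Delta\|_2\to0$ as $d(\eta)\to0$. Put $h_A(u)=m_A(c_0+cu)-m_{0A}(u)$. The same subsequence argument and (S.2) give $h_A'\to0$ pointwise on $\mathcal U$. By Taylor's formula,

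$$(q_\eta-q_0)(A,\mathbf X)=h_A(U)+\{m_{0A}'(U)+h_A'(U)\}\Delta+O(\Delta^2).\tag{S.12}$$

For each fixed $A$, the left side has $L^2$ norm at most $C_Ad(\eta)$. The remainder has norm at most $C\|\Delta\|_2^2$.

Take $A=A_0$ and condition on $U$. The squared norm of the sum of the first two terms on the right of (S.12) is at least

$$E[\{m_{0A_0}'(U)+h_{A_0}'(U)\}^2c_1(U)]\,\|\Delta\|_2^2 .$$

By Fatou's lemma, this expectation stays bounded away from zero as $d(\eta)\to0$. Hence $\|\Delta\|_2\le Cd(\eta)$. Then (S.12) gives $\|h_A(U)\|_2\le C_Ad(\eta)$ for each $A$.

Multiply (S.12) by $\gamma_A$, take expectations, and sum over $A$. The terms containing $h_A(U)$ vanish by (S.10). The terms containing $m_{0A}'$ sum to zero because (S.11) vanishes. Integration by parts gives

$$|E\gamma_Ah_A'(U)\Delta|=\Big|\int h_A(u)\langle B_A'(u),\Delta\rangle_{\mathcal K}\,du\Big|\le C\|h_A(U)\|_2\|\Delta\|_2 ,$$

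since $f_U$ is bounded below on the support of $B_A$. The remainder contributes at most $C\|\gamma_A\|_2\|\Delta\|_2^2$. This proves (S.5), and Proposition S1 applies. ∎

### S7. Proof of Theorem 3

For $k\ge1$, put

$$p_k=\exp(-10^{4k}),\qquad\lambda_k=8^kp_k^{1/2},\qquad M_k=4^{k+1}p_k^{-1/2},$$

and let $p_0=1-\sum_{k\ge1}p_k$. Take independent variables $Z,R\sim N(0,1)$, $\zeta\sim N(0,\kappa)$ and $D$, with $P(D=k)=p_k$. In the trigonometric basis, define

$$X_1=(R+\zeta)e_0,\qquad X_2=Ze_0+\sum_{k\ge1}\lambda_k(R+M_k1\{D=k\})e_k .$$

Let $\mathcal S$ consist of the functions $\alpha=e_0+\sum_{k\ge1}t_ke_k$ with $|t_k|\le2^{-k}$. The paths and the coefficient functions are infinitely differentiable. All moments are finite because $\lambda_kM_k=4\cdot32^k$.

At $\theta_0=0$, we have $W=X_2$, $V=R+\zeta$ and $U=Z+\tau R+s_D$. Here $\tau=\sum t_k\lambda_k$, $s_0=0$ and $s_k=t_k\lambda_kM_k$. The constants ensure that

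$$|\tau|<0.01,\qquad p_0>0.99,\qquad e^{s_k^2}/p_0\le1/p_k\quad(k\ge1).$$

*(a)* Conditions (C1) and (C2) are clear. The curve $W$ determines $R=\lim_k\langle W,e_k\rangle/\lambda_k$ and is independent of $\zeta$. Hence $\mathcal I_W=\kappa$.

To check (C3), note that a representation satisfies

$$F\{A,W+\theta(R+\zeta)e_0\}=F_0(A,W)$$

for all values of $(Z,R,\zeta,D)$, by continuity. If $\theta\ne0$, we can vary $Z$ and $\zeta$ together while keeping the left side fixed. This is impossible because the normal law on the right depends on $Z$. Thus $\theta=0$, and differentiating in $Z$ gives $\dot q_\eta=\dot q_0$.

By (2.1), $\mathcal I_U=\kappa+\inf_{h,a}\delta^2$, where

$$\delta^2=E\{R-h(U)-\langle W,a\rangle\}^2 .$$

Absorbing a multiple of $U$ into $h$, we may assume $a=\sum_{k\ge1}a_ke_k$. Put $b=\sum a_k\lambda_k$ and $\Psi=(1-b)R-h(U)$. The expression being squared equals $\Psi$ on $\{D=0\}$, and equals $\Psi-a_k\lambda_kM_k$ on $\{D=k\}$.

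The likelihood ratio of $(R,U)$ given $D=k$, relative to its law given $D=0$, has second moment $e^{s_k^2}$. Therefore

$$|E(\Psi\mid D=k)|\le e^{s_k^2/2}p_0^{-1/2}\delta\le p_k^{-1/2}\delta .$$

Also $|E(\Psi\mid D=k)-a_k\lambda_kM_k|\le p_k^{-1/2}\delta$. It follows that $|a_k\lambda_k|\le2\cdot4^{-k-1}\delta$, so $|b|\le\delta/6$.

On the other hand, $\operatorname{var}(R\mid U,D=0)=1/(1+\tau^2)$, so

$$\delta^2\ge p_0(1-b)^2/(1+\tau^2).$$

If $\delta\le1$, the right side exceeds $1/2$. Hence $\mathcal I_U\ge\kappa+1/2$.

*(b)* Let $\Pi$ be the prior under which the $t_k$ are independent and uniform on $[-2^{-k},2^{-k}]$. Fix $z>0$. Take $n=\lceil4^{-k}/p_k\rceil$ and $\theta=\pm z/\sqrt n$, and let $k\to\infty$.

Let $P_{\theta,\alpha}$ be the law of the sample. Let $Q_{\theta,\alpha}$ be its law when the conditional mean of $Y$ is changed to $\theta\zeta+\langle X_2,\alpha\rangle$. On $\{D\ne k\}$,

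$$\theta(R+\zeta)+\langle X_2,\alpha\rangle=\theta\zeta+\langle X_2,\alpha'\rangle,\qquad\alpha'=\alpha+(\theta/\lambda_k)e_k .$$

So $P_{\theta,\alpha}$ and $Q_{\theta,\alpha'}$ are within total variation distance $np_k\to0$. Since $|\theta|/\lambda_k\le z4^{-k}$, the shift from $\alpha$ to $\alpha'$ changes $\Pi$ by at most $z2^{-k}$ in total variation. The distance between the mixtures $\int P_{\theta,\alpha}d\Pi$ and $\int Q_{\theta,\alpha}d\Pi$ therefore tends to zero.

The variable $\zeta$ is a function of $\mathbf X$. For every $\alpha$, the total variation distance between $Q_{z/\sqrt n,\alpha}$ and $Q_{-z/\sqrt n,\alpha}$ is thus

$$E\Big[2\Phi\Big\{z\Big(n^{-1}\sum_i\zeta_i^2\Big)^{1/2}\Big\}-1\Big]\to2\Phi(z\sqrt\kappa)-1,$$

where $\Phi$ is the standard normal distribution function. Define

$$r_k(\alpha)=P_{z/\sqrt n,\alpha}(\check\theta_n>0)-P_{-z/\sqrt n,\alpha}(\check\theta_n>0).$$

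The preceding bounds and Fatou's lemma give $\int\liminf_kr_k\,d\Pi\le2\Phi(z\sqrt\kappa)-1$. By the portmanteau theorem,

$$\liminf_kr_k(\alpha)\ge L_\alpha\{(-z,\infty)\}-L_\alpha\{[z,\infty)\}=L_\alpha\{(-z,z)\}.$$

Hence some $\alpha\in\mathcal S$ has $L_\alpha\{(-z,z)\}\le2\Phi(z\sqrt\kappa)-1=P\{|N(0,\mathcal I_W^{-1})|<z\}$. ∎
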